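\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{Optimal widths of neural networks on spaces of\\ probability measures and tree-structured domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pevn\'y and Kova\v{r}\'ik proved that networks with an averaging layer followed by one hidden layer are dense in the continuous functions on a compact set of probability measures. This paper determines how wide the two layers have to be. For every compact metric space $\X$, approximating all Wasserstein-Lipschitz functions on $\PP(\X)$ to accuracy $\epsilon$ takes as many averaged features as the packing number of $\X$ minus one, and as many hidden neurons as the packing number of $\PP(\X)$. Both counts are exact up to multiplying $\epsilon$ by an absolute constant and, for the neurons, up to a factor polynomial in $\diam\X/\epsilon$. The upper bounds hold for ReLU, step and smooth non-polynomial activations. The lower bounds hold for all Borel activations and unrestricted weights. They come from bounds valid for convex sets of measures under any integral probability metric. For tree-structured domains we obtain the exact order of the error as a function of the widths of all layers.
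\end{abstract}

\section{Motivation}

A record in a format such as JSON often contains lists whose length varies and whose order is irrelevant, and the entries of these lists may again be records. Multi-instance learning (MIL) models such a list, called a bag, by its empirical distribution $p$ on a space $\X$ of instances. The usual networks for this input, known as MIL networks or Deep Sets \cite{zaheer}, compute $m$ features $\Phi=(\phi_1,\dots,\phi_m)$ of each instance, average them, and pass the result to a second network. When the second network has one hidden layer of $n$ neurons, the output is
\begin{equation}\label{eq:net}
p\mapsto c_0+\sum_{i=1}^n c_i\,\sigma\Big(b_i+w_i\cdot\int\Phi\dd p\Big).
\end{equation}

Pevn\'y and Kova\v{r}\'ik \cite[Theorem 2]{pk} showed that these functions approximate every continuous function on a compact set of measures, and they extended the result to nested records. Their proof uses the Stone--Weierstrass theorem and gives no information on $m$ or $n$. For bags of unbounded size and general Lipschitz targets, the best bound known to us is that of Lyu, Yu and Schaeffer \cite[Theorem 2.4]{lyu}. It concerns a cube in $\R^d$ and uses about $\epsilon^{-d}$ features and $\exp(O(\epsilon^{-d}\log(1/\epsilon)))$ deep ReLU subnetworks.

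We determine both widths for the original architecture \eqref{eq:net} on every compact metric space (Theorem~\ref{th:main}). Write $r_k(\Z)$ for the largest possible separation of $k+1$ points of a space $\Z$. Whenever the packing numbers of $\X$ grow at least logarithmically, the result says that the worst-case error on $1$-Lipschitz functions has the exact order
\[
r_{m+1}(\X)+r_n(\PP(\X)).
\]
For connected $\X$ the constants are absolute, so they do not depend on any dimension. On the cube the optimal $n$ is $\exp(\Theta(\epsilon^{-d}))$, with a single hidden layer after the average. No choice of features, weights or Borel activations improves the order, even if each neuron has its own activation adapted to the target. Theorem~\ref{th:tree} gives the corresponding result for every layer of a tree-structured network. It allows the step function in all layers, which addresses the question on discontinuous activations at the end of \cite{pk}.

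The main difficulty is that the relevant dimension grows as $\epsilon\to0$, while the norm is far from Euclidean. Classical bounds for ridge functions have constants that depend on the dimension. We replace them by two estimates with controlled constants that hold in every norm (Lemmas~\ref{lem:decode} and~\ref{lem:ridge}).

\section{Notation and summary of relevant work}

\subsection{Packing numbers and metrics on measures}

A set is \emph{$t$-separated} if its pairwise distances exceed $t$. For a totally bounded space $\Z$, the packing number $M(\Z,t)$ is the largest size of a $t$-separated subset. A subset of that size is a $t$-net. For $k\ge1$ we have
\[
M(\Z,t)\le k\iff r_k(\Z)\le t ,
\]
and $r_1(\Z)=\diam\Z$. Logarithms are natural unless a base is shown, and ``within $\epsilon$'' refers to the supremum norm. We freely use that a real Lipschitz function extends from a subset with the same constant.

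An \emph{integral probability metric} has the form $\|p-q\|=\sup_{h\in\mathcal H}|\int h\dd(p-q)|$, and so comes from a seminorm. Unless stated otherwise, the space $\PP(\X)$ of Borel probability measures carries the Wasserstein metric $W_1$, for which $\mathcal H$ consists of the $1$-Lipschitz functions. For compact $\X$ this metrizes the weak topology, and $\diam\PP(\X)=\diam\X$.

\subsection{Multi-instance neural networks}

Features are taken from a set $\F$ of bounded Borel functions on $\X$. We call $\F$ \emph{rich} if its uniform closure contains all bounded continuous functions. This corresponds to the density assumption of \cite{pk}, except that features need not be continuous.

\begin{definition}
Let $\Z$ be a set of probability measures with an integral probability metric. Put
\[
E^\sigma_{m,n}(\Z)=\sup_{f\ 1\text{-Lipschitz}}\ \inf_G\ \sup_{p\in\Z}|f(p)-G(p)|,
\]
where $G$ ranges over the networks \eqref{eq:net} with $\Phi\in\F^m$. Define $E^*_{m,n}(\Z)$ in the same way, with $G$ ranging over all sums $\sum_{i=1}^n g_i(w_i\cdot\int\Phi\dd p)$, where $\Phi\in\F^m$ and the $g_i:\R\to\R$ are arbitrary Borel functions.
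\end{definition}

Thus $E^*_{m,n}\le E^\sigma_{m,n}$ for $n\ge1$ and every Borel $\sigma$. All parts of $G$, including the features, may depend on $f$.

\begin{definition}
A locally bounded Borel activation is \emph{of smooth type} if on some open interval it is $C^\infty$ and not a polynomial. It is \emph{standard} if it is of smooth type, or is the ReLU $t_+$, or is the step function $\mathbf 1_{t>0}$.
\end{definition}

An activation of smooth type has a point $b$ at which no derivative vanishes. Finite differences then give the following fact \cite{mhaskar,pinkus}.

\paragraph{Polynomial reproduction.} \emph{Let $\sigma$ be of smooth type. As $\tau\to0$, every polynomial on $\R^d$ of degree at most $D$ in each variable is a locally uniform limit of linear combinations of the $(D+1)^d$ neurons $\sigma(b+\tau\beta\cdot x)$, $\beta\in\{0,\dots,D\}^d$.}

\section{Sharp approximation theorem for probability spaces}

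\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\X$ be a compact metric space of diameter $R>0$, let $0<\epsilon\le R/2$, put $L=R/\epsilon$, and let $m,n\ge1$.
\begin{enumerate}[(a)]
\item If $\sigma$ is standard and $\F$ is rich, then $E^\sigma_{m,n}(\PP(\X))\le\epsilon$ whenever
\[
m\ge M(\X,\epsilon/C)-1\quad\text{and}\quad n\ge L^{C}\,M(\PP(\X),\epsilon/C).
\]
\item For any $\F$, if $E^*_{m,n}(\PP(\X))\le\epsilon$, then
\[
m\ge M(\X,C\epsilon)-1\quad\text{and}\quad n\ge L^{-4}\,M(\PP(\X),C\epsilon).
\]
\end{enumerate}
\end{theorem}

Part (a) also covers all continuous targets. Such a target has a concave modulus of continuity $\omega$ and is within $\omega(\epsilon)$ of an $\omega(\epsilon)/\epsilon$-Lipschitz function, so the same widths give error at most $2\omega(\epsilon)$.

Some power of $L$ is needed in (b), since a two-point space has $E^*_{1,1}=0$. If $\X$ is infinite, then $\PP(\X)$ contains simplices of all dimensions, and its packing numbers grow faster than every power of $L$. Under a mild growth condition the powers of $L$ disappear altogether.

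\begin{corollary}\label{cor:order}
Let $\X$ be as above, and suppose that $M(\X,t)\ge\gamma\log(R/t)$ for some $\gamma>0$ and all $0<t<R$. For standard $\sigma$, rich $\F$ and all $m,n\ge1$,
\[
E^\sigma_{m,n}(\PP(\X))\asymp E^*_{m,n}(\PP(\X))\asymp r_{m+1}(\X)+r_n(\PP(\X)),
\]
with constants depending only on $\gamma$. Every connected $\X$ satisfies the condition with $\gamma=1$.
\end{corollary}

We first prove bounds for general convex sets of measures. Let $\dim_\F(\Z,\delta)$ be the least $m$ for which some $\Phi\in\F^m$ makes all fibres of $p\mapsto\int\Phi\dd p$ on $\Z$ have diameter at most $\delta$. This is an inverse form of the Gelfand widths.

\begin{theorem}\label{th:convex}
Let $\Z$ be a convex set of probability measures that is totally bounded, with diameter $R$, in some integral probability metric. Let $0<\epsilon\le R/2$, $L=R/\epsilon$ and $n\ge1$.
\begin{enumerate}[(a)]
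\item If $\sigma$ is standard, $m=\dim_\F(\Z,\epsilon/12)<\infty$ and $n\ge(2^mL)^{C_0}M(\Z,\epsilon/12)$, then $E^\sigma_{m,n}(\Z)\le\epsilon$. Here $C_0$ is an absolute constant.
\item If $E^*_{m,n}(\Z)\le\epsilon$, then $m\ge\dim_\F(\Z,41\epsilon)$ and, for every integer $j\ge5$,
\[
n\ge 2^{-j}(jL)^{-4}\,M(\Z,16j\epsilon)^{1-4/j}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The density theorem of \cite{pk} also allows non-compact $\X$. For separable $\X$ and standard $\sigma$ it follows from (a). Make the metric of $\X$ bounded, and let $\Z$ be the convex hull of the given weakly compact set. Then $\Z$ is totally bounded in $W_1$. To see that $\dim_\F(\Z,\delta)$ is finite, take a fine finite net of $\Z$ and, for each pair of its points, a feature close to an almost optimal test function for that pair.
\end{remark}

The upper bound uses Barron's method of sampling neurons from a Fourier representation \cite{barron,kb}, in the following form.

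\paragraph{Sampling bounds.} \emph{Let $(h,\theta)$ be random, where $\theta\in\R^k$, $|\theta|_1\le1$, and $h:\R\to\R$ is $\Lambda$-Lipschitz with $h(0)=0$. For $s$ independent copies,}
\begin{equation}\label{eq:sample}
\E\sup_{|y|_\infty\le L}\Big|\frac1s\sum_{i=1}^s h_i(\theta_i\cdot y)-\E h(\theta\cdot y)\Big|\le4\Lambda L\sqrt{k/s}.
\end{equation}
\emph{If instead $h(t)=\pm\Lambda\mathbf 1_{t>b}$, with random sign and threshold, the left side is $O(\Lambda\sqrt{k/s})$.}

\medskip
The first bound follows from symmetrization, the contraction inequality \cite[Theorem 4.12]{lt}, and the estimate $\E|\sum_i\pm\theta_i|_1\le\sqrt{ks}$. The second is the Vapnik--Chervonenkis bound for half-spaces \cite[Theorem 8.3.23]{versh}.

In the next two lemmas $\sigma$ is standard, and a \emph{network} on $\R^k$ is a function $c_0+\sum_ic_i\sigma(b_i+w_i\cdot y)$. The constants in $O(\cdot)$ are absolute.

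\begin{lemma}\label{lem:fourier}
Let $|\cdot|_B$ be a norm on $\R^k$, $k\ge1$, with closed unit ball $B$, and let $\psi$ be the probability density proportional to $(1-|y|_B)_+$. Let $L\ge1$ and $0<\eta\le1$. Suppose that $g$ is Borel, $|g|\le1$, and $g$ vanishes outside $N$ balls of radius $3$ with centres in $LB$. Then on $LB$ the function $F=g*\psi*\psi$ is within $\eta$ of a network with $N(2^kL/\eta)^{O(1)}$ neurons.
\end{lemma}

\begin{proof}
Choose an Auerbach basis, so that $|y|_\infty\le|y|_B\le|y|_1$, and let $V=\vol B$. Then $\psi=(k+1)V^{-1}(1-|y|_B)_+$. Hence $\psi$ and its weak derivatives $\partial_i\psi$ are bounded by $(k+1)/V$ and vanish outside $B$. Also $\|g\|_2^2\le vV$, where $v=\min\{3^kN,(L+3)^k\}$.

Let $\mathrm d\nu=(2\pi)^{-k}|\hat g||\hat\psi|^2\dd\xi$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\int\mathrm d\nu\le\|g\|_2\|\psi\|_2\le(k+1)\sqrt v,\qquad
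\int|\xi_i\xi_j|\dd\nu\le\|g\|_2\|\partial_i\psi\|_2\|\partial_j\psi\|_1\le(k+1)^2\sqrt v.
\]
Write $\lambda=1+|\xi|_1$ and $\theta=\xi/\lambda$. By Fourier inversion, for a phase $\beta=\beta(\xi)$,
\[
F(y)=\int\cos(\lambda\,\theta\cdot y+\beta)\dd\nu,\qquad \int\lambda^2\dd\nu\le S:=2(k+1)^4\sqrt v.
\]
Note that $S^2\le 2^{O(k)}N$ and $\log S=O(kL)$. It therefore suffices to obtain the three neuron counts below.

\emph{ReLU.} For $|t|\le L$, the function $\cos(\lambda t+\beta)$ equals an affine function minus $\int_{-L}^L\lambda^2\cos(\lambda b+\beta)(t-b)_+\dd b$. So on $LB$, $F$ is an affine function plus a mixture of the functions $\pm[(\theta\cdot y-b)_+-(-b)_+]$ of total weight at most $2LS$. The affine part costs two neurons. By \eqref{eq:sample}, $O(kS^2L^4/\eta^2)$ neurons suffice.

\emph{Step function.} For $|t|\le L$, the function $\cos(\lambda t+\beta)$ equals a constant minus $\int_{-L}^L\lambda\sin(\lambda b+\beta)\mathbf 1_{t>b}\dd b$. The total weight is again at most $2LS$, and the second sampling bound gives $O(kS^2L^2/\eta^2)$ neurons.

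\emph{Smooth type.} Draw $\xi$ from the sub-probability measure $\lambda\nu/S$ and put
\[
h(t)=(S/\lambda)(\cos(\lambda t+\beta)-\cos\beta).
\]
With the remaining probability set $h,\theta,\lambda$ to zero. Then $h$ is $S$-Lipschitz, $\E h(\theta\cdot y)=F(y)-F(0)$, and $\E\lambda\le1$. By \eqref{eq:sample} and Markov's inequality, some sample of size $s=O(kS^2L^2/\eta^2)$ has both error at most $\eta/2$ and $\sum_i\lambda_i\le3s$. On $[-L,L]$, each $h_i$ is within $\eta/4$ of a Taylor polynomial of degree $O(\lambda_iL+\log(S/\eta))$. Polynomial reproduction in one variable now gives a network with $O(sL+s\log(S/\eta))$ neurons.
\end{proof}

In Lemmas~\ref{lem:decode}--\ref{lem:ridge}, $\Z$ is any totally bounded convex set whose distance comes from a seminorm $\|\cdot\|$, and $R$ is its diameter. We call functions $u_1,\dots,u_N$ a \emph{$\delta$-dictionary} if every $1$-Lipschitz function is within $\delta$ of some $c_0+\sum_ic_iu_i$.

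\begin{lemma}\label{lem:decode}
Let $0<\delta\le R$ and $N=M(\Z,\delta)$. Let $T:\Z\to\R^k$ be bounded and affine, with fibres of diameter at most $\delta$.
\begin{enumerate}[(i)]
\item Every $1$-Lipschitz $f$ is within $12\delta$ of $G\circ T$ for a network $G$ with $N(2^kR/\delta)^{O(1)}$ neurons.
\item There are networks $G_1,\dots,G_N$, with $(2^kNR/\delta)^{O(1)}$ neurons in total, such that the functions $G_i\circ T$ form a $12\delta$-dictionary.
\end{enumerate}
\end{lemma}

\begin{proof}
If $T$ is constant, then $R\le\delta$ and constants suffice. Otherwise we may assume that $T(\Z)$ contains $0$ and spans $\R^k$. The set $\{Tw-Tw':w,w'\in\Z,\ \|w-w'\|\le\delta\}$ is bounded, convex and symmetric. By convexity of $\Z$ it contains $(\delta/R)T(\Z)$. Its gauge is therefore a norm $|\cdot|_B$, and $T(\Z)\subset(R/\delta)B$.

Suppose that $|Tz-Tz'|_B<\lambda$. Then $Tz-Tz'=\lambda(Tw-Tw')$ with $\|w-w'\|\le\delta$. The points $(z+\lambda w')/(1+\lambda)$ and $(z'+\lambda w)/(1+\lambda)$ lie in one fibre, so $\|z-z'-\lambda(w-w')\|\le(1+\lambda)\delta$. It follows that
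\begin{equation}\label{eq:inverse}
\|z-z'\|\le(1+2|Tz-Tz'|_B)\,\delta\qquad(z,z'\in\Z).
\end{equation}

Take a $\delta$-net $z_1,\dots,z_N$. The balls $Tz_i+B$ cover $T(\Z)$. Partition $\bigcup_i(Tz_i+3B)$ into Borel sets $A_i\subset Tz_i+3B$, and let $v_i=\mathbf 1_{A_i}*\psi*\psi$. As $\psi*\psi$ is supported in $2B$, the nonnegative functions $v_i$ sum to $1$ on $T(\Z)$. If $v_i(Tz)>0$, then $|Tz-Tz_i|_B\le5$, and \eqref{eq:inverse} gives $\|z-z_i\|\le11\delta$. Hence $f$ is within $11\delta$ of $\sum_if(z_i)\,v_i\circ T$.

After subtracting a constant, $|f|\le R$. For (i), apply Lemma~\ref{lem:fourier} to $R^{-1}\sum_if(z_i)\mathbf 1_{A_i}$ with $\eta=\delta/R$. For (ii), apply it to each $\mathbf 1_{A_i}$ with $\eta=\delta/(NR)$.
\end{proof}

Small fibres are also necessary, even when the features are chosen after the target.

\begin{lemma}\label{lem:latent}
For every $\delta>0$ there is a $1$-Lipschitz $f$ on $\Z$ such that $\sup|f-H\circ T|\ge\delta/40$ for every affine map $T$ with a fibre of diameter greater than $\delta$ and every function $H$.
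\end{lemma}

\begin{proof}
Let $f$ be the distance to a maximal $\delta/4$-separated set. Fibres are convex, so some fibre contains $p,q$ with $\|p-q\|=\delta$. Choose $z$ in the separated set with $\|q-z\|\le\delta/4$. The points $p'=z+(p-z)/10$ and $q'=z+(q-z)/10$ also share a fibre. We have $f(q')\le\delta/40$ and $3\delta/40\le\|p'-z\|\le\delta/8$. The last bound makes $z$ a nearest point to $p'$, so $f(p')-f(q')\ge\delta/20$.
\end{proof}

To bound the number of neurons from below, we count sign patterns, as Maiorov does on Euclidean balls \cite{maiorov}. In place of orthogonal projections we use averages over simplices. Two classical results are needed.

\paragraph{Hermite--Genocchi formula \cite{deboor}.} \emph{If $\Gamma\in C^{q-1}(\R)$ and $U$ is uniform on the probability simplex in $\R^q$, then $\E\,\Gamma^{(q-1)}(\sum_iU_it_i)=(q-1)!\,\Gamma[t_1,\dots,t_q]$. The divided difference on the right, in which nodes may repeat, depends only on the values of $\Gamma,\dots,\Gamma^{(q-1)}$ at the nodes.}

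\paragraph{Warren's theorem \cite{warren}.} \emph{If $N\ge P$, then $N$ real polynomials of degree at most $D\ge1$ in $P$ variables realize at most $(4eDN/P)^P$ sign patterns in $\{-1,1\}^N$.}

\medskip
Since $u\le2^{u/2}$ for $u\ge4$, realizing all $2^N$ patterns forces $N\le2P\log_2(4eD)$.

\begin{lemma}\label{lem:ridge}
Let $0<\epsilon\le R$ and $n\ge1$. Suppose that every $1$-Lipschitz function on $\Z$ is within $2\epsilon$ of a sum $\sum_{i=1}^ng_i\circ a_i$, with $a_i:\Z\to\R$ affine and $g_i$ Borel. If the convex hull of $s$ points of $\Z$ contains an $8\epsilon$-separated set of size $N$, then $N\le n\,(sR/\epsilon)^4$.
\end{lemma}

\begin{proof}
We may assume $N\ge2$, so $s\ge2$ and $L:=R/\epsilon>8$. Parametrize the hull by the probability simplex $\Delta\subset\R^s$, and pull the seminorm and all functions back to $\Delta$. Then $\|x-x'\|\le\frac R2|x-x'|_1$, affine functions have the form $a\cdot x$, and we have $8\epsilon$-separated points $z_1,\dots,z_N\in\Delta$.

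\emph{Step 1: boundedness of the summands.} Let $G=\sum_ig_i(a_i\cdot x)$ be bounded on $\Delta$. Set aside constant terms, and merge terms whose linear parts along $\Delta$ are proportional. Suppose $n'$ terms remain. We claim that each is locally bounded on the relative interior of $\Delta$. This is clear if $n'\le1$.

Otherwise, for $i\ge2$ choose $v_i$ parallel to $\Delta$ with $a_i\cdot v_i=0$ and $a_1\cdot v_i=1$. Take successive differences of $G$ with steps $hv_2,\dots,hv_{n'}$ near an interior point $x_0$. This gives $h_0>0$ such that
\[
\Big|\sum_{l=0}^{n'-1}(-1)^l\binom{n'-1}{l}g_1(t+lh)\Big|\le2^{n'}\sup|G|
\qquad(|t-a_1\cdot x_0|<h_0,\ 0<h<h_0).
\]
Choose $K$ so that, in the bounded interval containing these arguments, $\{|g_1|>K\}$ has measure less than $h_0/n'$. For each $t$ there is then an $h$ with $|g_1(t+lh)|\le K$ for all $1\le l<n'$. So $g_1$ is bounded near $a_1\cdot x_0$. The other terms are treated in the same way.

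\emph{Step 2: localized averages.} Put $q=4s\lceil L\rceil^2$. For each $j$, round the entries of $(q-s)z_j$ up or down to integers with the same sum, and add $1$ to each. This gives a vector $\alpha_j$ of positive integers with sum $q$ and $|\alpha_j/q-z_j|_1\le3s/q$.

Let $D_j\in\Delta$ be obtained by summing the coordinates of $U$ in groups of sizes $\alpha_{j1},\dots,\alpha_{js}$. This is a Dirichlet vector. Its $i$-th coordinate has mean $\alpha_{ji}/q$ and variance at most $\alpha_{ji}/q^2$, so $\E|D_j-\alpha_j/q|_1\le\sqrt{s/q}$. Let $X_j=(1-\tau)D_j+\tau\bar x$, where $\bar x$ is the barycentre and $\tau=1/(4L)$. Then
\begin{equation}\label{eq:local}
\E\|X_j-z_j\|\le\frac R2\Big(\sqrt{s/q}+3s/q\Big)+\tau R\le\epsilon.
\end{equation}
All $X_j$ lie in a compact subset of the relative interior. By Step~1, each summand of $G(X_j)$ can be written as $g(a\cdot D_j)$, with $g$ bounded and Borel and with $g,a$ independent of $j$.

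\emph{Step 3: reduction to polynomials.} For each such $g$ and $a$ there is a polynomial $\pi$ of degree less than $sq$ with
\[
\E g(a\cdot D_j)=\E\pi(a\cdot D_j)\qquad\text{for all }j.
\]
Indeed, suppose first that $g$ is continuous, and write $g=\Gamma^{(q-1)}$. Take a polynomial of degree less than $sq$ that agrees with $\Gamma$ up to order $q-1$ at each of the at most $s$ distinct entries of $a$. By the Hermite--Genocchi formula, its $(q-1)$-st derivative serves as $\pi$. For bounded Borel $g$, approximate by continuous functions in $L^1$ of the sum of the laws of $a\cdot D_j$. The claim passes to the limit, because the vectors $(\E\pi(a\cdot D_j))_j$ form a linear subspace of $\R^N$.

Consequently, for suitable coefficients,
\[
\E G(X_j)=\sum_{i=1}^n\sum_{l<sq}c_{il}\,\E(a_i\cdot D_j)^l\qquad(j=1,\dots,N).
\]
The right sides are $N$ fixed polynomials of degree at most $sq$ in the $ns(q+1)$ variables $(c_{il},a_i)$.

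\emph{Step 4: counting.} For any signs $\chi_1,\dots,\chi_N$, separation gives a $1$-Lipschitz $f$ on $\Z$ with $f(z_j)=4\epsilon\chi_j$. If $G$ is within $2\epsilon$ of $f$, then $G$ is bounded, and \eqref{eq:local} gives $\chi_j\E G(X_j)\ge\epsilon$. So the polynomials realize all sign patterns. Using $q+1\le6sL^2$ and $sL\ge16$, Warren's theorem yields
\[
N\le2ns(q+1)\log_2(4esq)\le12n(sL)^3\le n(sL)^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Part (a) is Lemma~\ref{lem:decode}(i) with $\delta=\epsilon/12$. The bound on $m$ is Lemma~\ref{lem:latent} with $\delta=41\epsilon$.

For the bound on $n$, take a $16j\epsilon$-separated set of size $N=M(\Z,16j\epsilon)$ and put $u=\lfloor N^{1/j}\rfloor$. Draw points $x_{a,b}$, $a\le j$, $b\le u$, independently and uniformly from this set. For $\beta\in\{1,\dots,u\}^j$ let $z_\beta=\frac1j\sum_ax_{a,\beta_a}$.

If $\beta_a\ne\beta'_a$, condition on all points except $x_{a,\beta_a}$. At most one value of that point gives $\|z_\beta-z_{\beta'}\|\le8\epsilon$. The expected number of such close pairs is thus at most $u^{2j}/(2N)\le u^j/2$. Fix a draw with at most that many, and delete one index from each close pair. At least $u^j/2$ points remain. They are $8\epsilon$-separated and lie in the hull of $ju$ points. Lemma~\ref{lem:ridge} gives $u^j/2\le n(juL)^4$, and $u\ge N^{1/j}/2$ finishes the proof.
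\end{proof}

Two facts specific to $\PP(\X)$ close the gap between the bounds. The first identifies the number of features.

\begin{lemma}\label{lem:features}
Let $\X$ be compact and $t>0$. For any $\F$ we have $\dim_\F(\PP(\X),t)\ge M(\X,t)-1$. If $\F$ is rich, it contains a $3t$-dictionary for $\X$ of size $M(\X,t)-1$, and $\dim_\F(\PP(\X),6t)\le M(\X,t)-1$.
\end{lemma}

\begin{proof}
Let $x_0,\dots,x_k$ be $t$-separated, with $k=M(\X,t)-1$. If $m<k$, the vectors $\Phi(x_i)\in\R^m$ are affinely dependent. The normalized positive and negative parts of a dependence are probability measures with equal averaged features. Their supports are disjoint, so their distance exceeds $t$.

Now take a continuous partition of unity $u_0,\dots,u_k$ subordinate to the open balls of radius $2t$ around the $x_i$. Every $1$-Lipschitz $h$ is within $2t$ of $h(x_0)+\sum_{i\ge1}(h(x_i)-h(x_0))u_i$. The coefficients in the sum are bounded by $\diam\X$, so sufficiently close elements of $\F$ form a $3t$-dictionary. Finally, by the definition of $W_1$, averaging a $\delta$-dictionary gives fibres of diameter at most $2\delta$.
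\end{proof}

The second fact shows that a constant change of scale absorbs any factor exponential in the number of features.

\begin{lemma}\label{lem:scale}
Let $\X$ be compact, and let $Y\subset\X$ be $t$-separated with $k+1=M(\X,t)$ points. For all $\lambda\ge1$,
\[
M\big(\PP(Y),t/(12\lambda)\big)\ge\lambda^k\,M(\PP(\X),3t).
\]
\end{lemma}

\begin{proof}
Every measure is within $t$ of $\Delta=\PP(Y)$, so $M(\PP(\X),3t)\le M(\Delta,t)$. We may assume $k\ge1$. Let $B_t$ be the $W_1$-ball of radius $t$ in the $k$-dimensional space of signed measures on $Y$ of mass zero. Separation gives $\|\mu\|\ge t\mu^+(Y)$, and hence $B_t\subset\Delta-\Delta$.

Use the masses of $k$ of the points as coordinates. Then $\vol\Delta=1/k!$, and $\Delta-\Delta$ lies in the $\ell_1$-ball of radius $2$, whose volume is $4^k/k!$. Balls of radius $t/2$ around a $t$-separated subset of $\Delta$ are disjoint and lie in a translate of $\frac32(\Delta-\Delta)$. Comparing volumes for this packing, and for a covering of $\Delta$, gives
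\begin{equation}\label{eq:volume}
M(\Delta,t)\le12^k\frac{\vol\Delta}{\vol B_t},\qquad
M\big(\Delta,t/(12\lambda)\big)\ge(12\lambda)^k\frac{\vol\Delta}{\vol B_t}.
\end{equation}
The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) Let $t=\epsilon/72$ and $k=M(\X,t)-1$. By Lemma~\ref{lem:features} and Theorem~\ref{th:convex}(a), it suffices to have $k$ features and $(2^kL)^{C_0}M(\PP(\X),6t)$ neurons. By Lemma~\ref{lem:scale} with $\lambda=2^{C_0}$, the latter number is at most $L^{C_0}M(\PP(\X),t/(12\lambda))$.

(b) Theorem~\ref{th:convex}(b) and Lemma~\ref{lem:features} give $m\ge M(\X,41\epsilon)-1$. Next apply Lemma~\ref{lem:scale} with $\lambda=16$ and $t=1536\epsilon$, and then Lemma~\ref{lem:ridge} to the simplex $\PP(Y)$:
\[
16^kM(\PP(\X),3t)\le M(\PP(Y),8\epsilon)\le n(k+1)^4L^4\le16^k\,nL^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
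For $t<R$ we have $k:=M(\X,t)-1\ge\frac\gamma2\log(R/t)$. Let $C\ge1$ be as in Theorem~\ref{th:main}.

For the upper bound, put $u=\max\{r_{m+1}(\X),r_n(\PP(\X))\}$, $\lambda=e^{2C/\gamma}$, $t=12\lambda u$ and $\epsilon=3Ct$. If $\epsilon>R/2$, constants achieve error $\epsilon$. Otherwise $\lambda^k\ge L^C$, and Lemma~\ref{lem:scale} gives $L^CM(\PP(\X),\epsilon/C)\le M(\PP(\X),u)\le n$. Also $M(\X,\epsilon/C)\le m+1$, so Theorem~\ref{th:main}(a) applies.

For the lower bound we may assume $E^*_{m,n}<\epsilon\le R/2$. Then $r_{m+1}(\X)\le C\epsilon$. Put $\lambda=\max\{(12C)^2,e^{32/\gamma}\}$ and $t=12\lambda C\epsilon$. If $M(\X,t)\le8$, then $r_n(\PP(\X))\le R\le e^{8/\gamma}t$. Otherwise $k\ge8$, and
\[
L^4=\lambda^4(12C)^4(R/t)^4\le\lambda^{k/2}\lambda^{k/4}\lambda^{k/4}=\lambda^k.
\]
Theorem~\ref{th:main}(b) and Lemma~\ref{lem:scale} now give $n\ge M(\PP(\X),3t)$, that is, $r_n(\PP(\X))\le3t$.

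If $\X$ is connected, the distance from an endpoint of a diameter takes every value in $[0,R]$. Hence $M(\X,t)\ge R/t\ge\log(R/t)$.
\end{proof}

For example, let $\X=\{0,1,\frac12,\frac14,\dots\}$ and $t=2^{-k}$. We can take $Y=\{0,1,\dots,2^{1-k}\}$. In the coordinates given by cumulative masses times gap lengths, $W_1$ is the $\ell_1$ norm, and $\vol\Delta/\vol B_t=2^{k^2/2+O(k)}$. By \eqref{eq:volume} and Corollary~\ref{cor:order}, the error has the exact order $2^{-m}+2^{-\sqrt{2\log_2n}}$. Knowing the width only up to a power of the packing number would not determine this rate.

\section{Sharp approximation theorem for product spaces}

A record combines numerical entries with several bags. For connected instance spaces, its packing numbers can be expressed through those of the instances.

\begin{lemma}\label{lem:connected}
Let $\X$ be a connected compact metric space with more than one point. Then:
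\begin{enumerate}[(i)]
\item $r_i(\X)\le4(k/i)\,r_k(\X)$ for $1\le i\le k$;
\item $M(\PP(\X),6t)\le4^{M(\X,t)}$ for $t>0$;
\item $r_n(\PP(\X))\ge r_{\lceil\log n\rceil}(\X)/36$ for $n\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $i+1$ points at mutual distances at least $r=r_i(\X)$, and put $a=\lceil k/i\rceil$. By connectedness, around each of them we can choose points at distances $jr/(2a)$, $0\le j<a$. This gives $a(i+1)\ge k+1$ points at mutual distances at least $r/(2a)$.

(ii) Take a $t$-net of size $s=M(\X,t)$. By connectedness, it has a spanning tree with edges of length at most $2t$. Move a given measure to the net at cost at most $t$. Working from the leaves to the root, round each mass down to a multiple of $1/s$ and pass the remainder to the parent. This costs at most $2t$. The possible results form a $3t$-net of size at most $\binom{2s-1}{s-1}\le4^s$.

(iii) If $t<r_{\lceil\log n\rceil}(\X)$, Lemma~\ref{lem:scale} gives $M(\PP(\X),t/36)\ge3^{\lceil\log n\rceil}>n$.
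\end{proof}

The next theorem passes from dictionaries for the instances to a dictionary for the record, using one non-linear layer.

\begin{theorem}\label{th:product}
Let $\X_1,\dots,\X_J$, $J\ge1$, be connected compact metric spaces, each with more than one point. Give $\Z=[0,1]^d\times\prod_j\PP(\X_j)$, $d\ge0$, the sum metric. For $n\ge2$, with constants depending only on $\Z$,
\begin{equation}\label{eq:recursion}
r_n(\Z)\asymp\max_jr_{\lceil\log n\rceil}(\X_j).
\end{equation}
Moreover, there are $\Lambda_0,K\ge1$, depending only on $\Z$, with the following property. Let $\sigma$ be standard, $t\ge\Lambda_0r_n(\Z)$ and $\kappa\ge1$. Suppose that each $\X_j$ has a bounded Borel $\kappa t$-dictionary $U_j$ of size at most $M(\X_j,t)$. Then $\Z$ has a $K\kappa t$-dictionary of size at most $M(\Z,t)$ in the span of $1$ and $n$ neurons $\sigma(b+w\cdot T)$, where
\[
T(x,p_1,\dots,p_J)=\Big(x,\int U_1\dd p_1,\dots,\int U_J\dd p_J\Big).
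\]
\end{theorem}

\begin{proof}
Put $\ell=\lceil\log n\rceil\le2\log n$, $a=\max_jr_\ell(\X_j)$, $R=\diam\Z$ and $A=12(J+1)$. We claim that if $\Lambda\ge1$ and $\Lambda a\le t\le R$, then
\begin{equation}\label{eq:budget}
d+\sum_jM(\X_j,t)+\log M(\Z,At)+\log(R/t)\lesssim\ell/\Lambda,
\end{equation}
with a constant depending only on $\Z$.

By Lemma~\ref{lem:connected}(i), $\diam\X_1\le4\ell t/\Lambda$, so $1\le R/t\lesssim\ell/\Lambda$. This bounds the first and last terms. If $i=M(\X_j,t)-1$ is positive, then $r_i(\X_j)>t\ge a$. Hence $i<\ell$, and the same inequality gives $i<4\ell/\Lambda$. This bounds the second term. A product of $6t$-nets of the factors is an $At/2$-net of $\Z$. So Lemma~\ref{lem:connected}(ii), together with $\log M([0,1]^d,6t)\lesssim R/t$, bounds the third term.

For a large constant $\Lambda$ and $t=\Lambda a$, either $t>R$ or \eqref{eq:budget} gives $M(\Z,At)\le n$. In both cases $r_n(\Z)\lesssim a$. Conversely, $\Z$ contains a copy of each $\PP(\X_j)$, so $a\le36r_n(\Z)$ by Lemma~\ref{lem:connected}(iii). This proves \eqref{eq:recursion}.

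The map $T$ is bounded and affine, and its fibres have diameter at most $\delta=(A+2J)\kappa t$. If $\delta>R$, the empty dictionary suffices. Otherwise Lemma~\ref{lem:decode}(ii) gives a $12\delta$-dictionary of size $M(\Z,\delta)\le M(\Z,At)$. The logarithm of its number of neurons is at most an absolute constant times the left side of \eqref{eq:budget}. That estimate applies with $\Lambda=\Lambda_0/36$, so for large $\Lambda_0$ there are at most $n$ neurons.
\end{proof}

\section{Multi-instance learning and tree-structured data}

We first record the consequence for the three-layer network of \cite{pk}.

\begin{corollary}\label{cor:cube}
Let $\X=[0,1]^d$, $m\ge1$ and $n\ge2$. For standard $\sigma$ and rich $\F$,
\[
E^\sigma_{m,n}(\PP(\X))\asymp E^*_{m,n}(\PP(\X))\asymp m^{-1/d}+(\log n)^{-1/d},
\]
with constants depending only on $d$. If $\sigma$ is of smooth type, the same holds when each feature is a single neuron $\sigma(b+w\cdot x)$.
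\end{corollary}

\begin{proof}
Since $r_k(\X)\asymp k^{-1/d}$, the first claim follows from Corollary~\ref{cor:order} and \eqref{eq:recursion}. Its lower bound covers all bounded Borel features.

For the second claim, let $D=\lceil1/t\rceil-1$, so that $(D+1)^d\le M(\X,t)$. By Jackson's theorem, every $1$-Lipschitz function vanishing at $0$ is within $O_d(t)$ of a polynomial of degree at most $D$ in each variable. These polynomials lie in a bounded subset of a finite-dimensional space. Polynomial reproduction therefore gives an $O_d(t)$-dictionary of at most $M(\X,t)$ single neurons. Apply Theorem~\ref{th:product} to $\Z=\PP(\X)$ with $t=\max\{r_m(\X),\Lambda_0r_n(\Z)\}$.
\end{proof}

A \emph{schema} is a finite rooted tree with at least one edge. Each leaf $v$ carries a connected compact metric space $\X_v$ with more than one point, and a rich family of features. Each other node carries
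\[
\X_v=[0,1]^{d_v}\times\prod_{w\text{ child of }v}\PP(\X_w),\qquad d_v\ge0,
\]
with the sum metric. After rescaling, every tree-structured domain of \cite[Theorem 5]{pk} is a compact subset of such a space.

A network of widths $(n_v)$ has one map $\Phi_v:\X_v\to\R^{n_v}$ for each node. At a leaf, $\Phi_v$ consists of $n_v$ features. At any other node,
\[
\Phi_v\big(x,(p_w)_w\big)=\sigma\Big(b_v+W_v\Big(x,\Big(\int\Phi_w\dd p_w\Big)_w\Big)\Big).
\]
The output is an affine function of $\Phi_{\rm root}$.

\begin{theorem}\label{th:tree}
Fix a schema and let $\sigma$ be standard. For all widths $n_v\ge2$, the worst-case error of best uniform approximation of $1$-Lipschitz functions on $\X_{\rm root}$ has the exact order
\[
\max_v\,r_{n_v}(\X_v),
\]
with constants depending only on the schema. The lower bound holds even if every neuron has its own locally bounded Borel activation, chosen after the target.
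\end{theorem}

\begin{proof}
Let $t=\Lambda\max_vr_{n_v}(\X_v)$, where $\Lambda$ is the largest of the constants $\Lambda_0$ of the inner nodes. At a leaf $M(\X_v,t)\le n_v$, so Lemma~\ref{lem:features} provides a $3t$-dictionary. Apply Theorem~\ref{th:product} from the leaves upwards. At each node we get an $O(t)$-dictionary of size at most $M(\X_v,t)$ that is an affine image of $\Phi_v$. Affine maps commute with averaging, so they can be absorbed into the weights and biases of the parent. The dictionary at the root gives the upper bound.

For the lower bound, let $v$ be any node other than the root. Embed $\PP(\X_v)$ isometrically in $\X_{\rm root}$ by fixing all other entries and using Dirac measures along the path to the root. On this copy the network is a function of $\int\Phi_v\dd p$. By Lemmas~\ref{lem:latent}, \ref{lem:features} and~\ref{lem:connected}(i), the worst-case error is at least $r_{n_v+1}(\X_v)/40\ge r_{n_v}(\X_v)/320$.

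Finally, let $w$ be a child of the root and $n=n_{\rm root}$. On a copy of $\PP(\X_w)$ the network is a sum of $n$ Borel functions of affine functionals. By Corollary~\ref{cor:order} and Lemma~\ref{lem:connected}(iii), the error is at least a constant times $r_{\lceil\log n\rceil}(\X_w)$. Maximize over $w$ and use \eqref{eq:recursion}.
\end{proof}

If the leaves are cubes, \eqref{eq:recursion} makes the order explicit. Let $h_v$ be the height of $v$, and let $D_v$ be the largest dimension of a leaf at distance $h_v$ below $v$. The error has order
\[
\max_v\big(\log_{(h_v)}n_v\big)^{-1/D_v},
\]
where $\log_{(h)}$ is the $h$-fold iterate of $x\mapsto\log(e+x)$. For $\sigma$ of smooth type the leaf features may be single neurons, as in Corollary~\ref{cor:cube}. Because the order is a maximum over nodes, widening other layers cannot compensate for a narrow one.

\section{Related work}

Density theorems related to \cite{pk} appear in \cite{debie,pham,yao}. The closest quantitative result is the upper bound of \cite{lyu} described in the first section. It already uses averages of a partition of unity as features, as Lemma~\ref{lem:features} does. For bags of a fixed size, approximation rates for deep ReLU networks are proved in \cite{siegel}, and lower bounds on the number of features needed for universality in \cite{wagstaff,syed}. Our bounds concern bags of all sizes at once. Indeed, for continuous networks the error over finite bags equals the error over $\PP(\X)$.

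Mhaskar and Hahm \cite{mh} obtained nearly matching logarithmic rates for functionals on smoothness classes, with lower bounds that assume a continuous choice of parameters. Sharp bounds for sums of arbitrary ridge functions in a fixed dimension are given in \cite{maiorov,gmmr,geuchen}. Lemma~\ref{lem:ridge} follows their strategy of counting signs. Its Step~3 uses the mechanism behind Kergin interpolation \cite{micchelli}, and the differences in Step~1 are a standard device for ridge functions \cite{ridge}. Lemma~\ref{lem:fourier} combines Barron's sampling with the classical fact that a convolution of two $L^2$ functions has an integrable Fourier transform.

Entropy bounds for Wasserstein spaces can be found in \cite{bgv,bb}. The spanning tree in Lemma~\ref{lem:connected}(ii) is the counterpart for measures of an argument for Lipschitz functions on connected spaces \cite{kt,boissard}.

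\section{Conclusion}

The two widths of a MIL network are governed by the packing numbers of the instance space and of the space of measures on it. Standard activations attain the resulting bounds, and no Borel activation improves them beyond the factors in Theorem~\ref{th:main}. In a tree-structured network, each layer is governed in the same way by the space of records that it processes.

Several questions remain. We have not optimized the constants in the scale. For a general convex set of measures, the upper bound in Theorem~\ref{th:convex} has a factor exponential in the number of features, which we absorbed only for $\PP(\X)$ with the metric $W_1$. For ReLU and step activations, $m$ counts averaged features that may themselves be networks, and we have not determined the optimal number of single neurons before the first average.

\end{document}
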